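# A One-Loop FPTAS for Restricted Shortest Path in Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted Shortest Path (RSP) asks for a cheapest $s$-$t$ path whose delay is within a given bound. Ergun, Sinha and Zhang proved that on an acyclic graph with $n$ nodes and $m$ edges, a $(1+\varepsilon)$-approximation can be found in $O(mn/\varepsilon)$ time, for $0<\varepsilon\le 1$ and with unit-cost arithmetic. This note gives a shorter proof. Our algorithm scales the edge costs by the cost of its current path, rounds down, solves the rounded problem exactly, and repeats until the cost no longer halves. A single chain of inequalities gives both the accuracy and the running time. Unlike the original proof and its simplification by Holzmüller, ours needs no test procedure, no range of bounds to narrow, and no separate final stage.

**Key words:** Approximation scheme, restricted shortest path, scaling.

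## 1 Introduction

An instance of Restricted Shortest Path (RSP) consists of a directed graph $G$ with $n$ nodes and $m$ edges, two distinct nodes $s$ and $t$, and a delay bound $D$. An edge is an ordered pair $ij$ and carries two positive integers, a cost $c_{ij}$ and a delay $d_{ij}$. We write $c(P)$ and $d(P)$ for their sums along a path $P$, and call an $s$-$t$ path *feasible* if $d(P)\le D$. The least cost of a feasible path is denoted by $OPT$. A *$(1+\varepsilon)$-approximation* is a feasible path of cost at most $(1+\varepsilon)OPT$.

The problem models routing under a quality-of-service guarantee, and it is NP-hard [4]. Fully polynomial time approximation schemes (FPTAS) were developed by Warburton [11], Hassin [6], and Lorenz and Raz [9]. For acyclic graphs, Ergun, Sinha and Zhang [2] reduced the running time to $O(mn/\varepsilon)$, independently of the size of the costs and delays. The simplest earlier proof of this bound that we know is Holzmüller's [7]. The recent near-linear time algorithm of Ashvinkumar [1] solves a different problem, since its path may exceed the delay bound by a factor $1+\varepsilon$.

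In this note we give a short, self-contained proof of the theorem of [2]. Both earlier proofs first locate $OPT$ within a constant factor and then use this estimate to compute a path. We replace these two stages by one loop. Its rescaling rule comes from the approximate local search of Orlin, Punnen and Schulz [10], and its running time is a geometric series, as in [7]. Our contribution is to show that this rule, applied with downward rounding and the standard dynamic program, attains the bound with no further machinery.

As in [2, 7], arithmetic operations, including rounding, take unit time, and time bounds refer to bounded $\varepsilon$. We take $0<\varepsilon\le1$, since a larger $\varepsilon$ can be replaced by 1. We delete the nodes that $s$ cannot reach, so that $n-1\le m\le n^2$. We also assume that a feasible path exists, which one minimum-delay computation decides. Except in Section 3.3, $G$ is acyclic and a topological order is fixed.

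## 2 An Exact Algorithm

Our subroutine is the classical dynamic program for RSP [6, 8]. We will run it on rounded costs, which we call *weights* and which may be zero. Given nonnegative integer weights $w_{ij}$, let $g_j(k)$ be the least delay of an $s$-$j$ path of weight at most $k$. A minimum over the empty set is $\infty$. Figure 1 computes these values one *row* $k$ at a time and stops as early as it can.

```
EXACT(w)
COMMENT: returns a feasible path of least weight

1  for k = 0, 1, 2, ...
2      set g_s(k) = 0
3      for each j ≠ s in topological order
4          set g_j(k) = min { g_i(k − w_ij) + d_ij : edge ij with w_ij ≤ k }
5      if g_t(k) ≤ D, trace back the minimizing edges and return the path
```

Figure 1: The dynamic program.

**Lemma 1** *For nonnegative integer weights $w$ on an acyclic graph, $EXACT(w)$ returns a feasible path $P$ of least weight in $O(m(1+w(P)))$ time.*

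**Proof:** For $j\ne s$, the $s$-$j$ paths of weight at most $k$ are exactly the $s$-$i$ paths of weight at most $k-w_{ij}$ followed by an edge $ij$. This gives Line 4. Every entry read in that line is already known, because it lies in an earlier row or belongs to an earlier node of the current row. By the definition of $g$, the first $k$ with $g_t(k)\le D$ is the least weight of a feasible path, and the traced path $P$ attains it. Hence $1+w(P)$ rows are computed, each in $O(m)$ time. □

## 3 The Approximation Scheme and Its Analysis

To obtain an FPTAS, one runs $EXACT$ on the weights $\lfloor c_{ij}/S\rfloor$ for some unit $S$. This takes at most $1+OPT/S$ rows and loses at most $nS$ in cost. The right unit is therefore about $\varepsilon\, OPT/n$. The difficulty is that $OPT$ is unknown, and finding the unit must take no longer, up to a constant factor, than using it.

### 3.1 Earlier Approaches

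The schemes of [2, 7, 9] follow the three-step outline of Hassin [6].

**Step 1.** Compute crude bounds $LB\le OPT\le UB$.

**Step 2.** Run approximate tests until $UB/LB$ is bounded by a constant. Each test is a rounded dynamic program that is cut off after a prescribed number of rows.

**Step 3.** Solve one more rounded instance, with unit $\varepsilon LB/n$.

Lorenz and Raz [9] spend $O(mn\lg\lg n)$ time on Step 2. Ergun, Sinha and Zhang [2] reduce this to $O(mn)$ by choosing both the threshold and the precision of each test from the current bounds. They show that a test turns the ratio $UB/LB$ into $(UB/LB)^{3/4}$, and then bound the resulting doubly exponential series.

Holzmüller [7] instead halves the unit until a test reaches its cutoff. He proves that the last two units yield good bounds, that the rounded optimum at least doubles from one unit to the next, and that the cutoff is reached in $O(\lg n)$ steps (Lemmas 12–14 of [7]). The running times then form a geometric series. Step 3 has its own rounding and its own analysis. Rerunning the dynamic program at doubled precision also appears in Goel et al. [5], for the variant that relaxes the delay bound.

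From this outline we keep only the method of [9] for Step 1, which we use to choose a starting path.

**Lemma 2** *In an acyclic graph, a feasible path of cost at most $n\cdot OPT$ can be found in $O(m\lg n)$ time.*

**Proof:** Let $B$ be the least edge cost such that the edges of cost at most $B$ contain a feasible path. Such a path costs at most $nB$. Every feasible path has an edge of cost at least $B$, so $B\le OPT$. To find $B$ and the path, sort the edge costs and use binary search. Each of the $O(\lg n)$ probes computes a minimum-delay path in an acyclic subgraph, in $O(m)$ time. □

### 3.2 Simplifying the Approximation

We use the cost $U$ of the current path in place of the unknown $OPT$. Since $U\ge OPT$, the unit is never too fine, so the dynamic program needs no cutoff. The unit may be much too coarse, but then the dynamic program is faster in the same proportion. Figure 2 gives the algorithm.

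```
RESCALE(P, ε)
COMMENT: turns a feasible path P into a (1+ε)-approximation

1  set N = ⌈2n(1 + 1/ε)⌉
2  repeat
3      set U = c(P)
4      set P = EXACT(w), where w_ij = ⌊N c_ij / U⌋
5  until c(P) ≥ U/2
6  return P
```

Figure 2: The rescaling loop.

**Lemma 3** *For any feasible path $P_0$ in an acyclic graph and any $0<\varepsilon\le 1$, $RESCALE(P_0,\varepsilon)$ returns a $(1+\varepsilon)$-approximation in $O\big(mn/\varepsilon+m\lg (c(P_0)/OPT)\big)$ time.*

**Proof:** Let $P^*$ be a feasible path of cost $OPT$. In every iteration, the path $P$ found in Line 4 is feasible and satisfies

$$\frac{N}{U}\,c(P)-n\;\le\; w(P)\;\le\; w(P^*)\;\le\;\frac{N}{U}\,OPT. \tag{1}$$

The middle inequality is Lemma 1. The outer two hold because rounding down loses between 0 and 1 on each edge, and a path has fewer than $n$ edges.

*Running time.* Let $U_i$ be the value of $U$ in iteration $i$. It is the cost of a feasible path, so $U_i\ge OPT>0$, and Line 5 ensures $U_{i+1}<U_i/2$. Hence the loop stops after some number $r$ of iterations, and $U_i\ge 2^{r-i}OPT$ for all $i\le r$. In particular $r\le 1+\lg(c(P_0)/OPT)$. By (1), iteration $i$ finds a path of weight at most $N/2^{r-i}$. By Lemma 1, the total time is $O(m)$ times

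$$\sum_{i=1}^{r}\Big(1+\frac{N}{2^{r-i}}\Big)\;\le\; r+2N.$$

Since $N=O(n/\varepsilon)$, this is the stated bound.

*Accuracy.* In the last iteration $U\le 2c(P)$, so (1) gives

$$c(P)\;\le\; OPT+\frac{nU}{N}\;\le\; OPT+\frac{\varepsilon}{1+\varepsilon}\,c(P).$$

Rearranging, $c(P)\le(1+\varepsilon)OPT$. □

The theorem of Ergun, Sinha and Zhang follows.

**Theorem 4** *For RSP on acyclic graphs and $0<\varepsilon\le1$, a path of delay at most $D$ and cost at most $(1+\varepsilon)OPT$ can be found deterministically in $O(mn/\varepsilon)$ time, with unit-cost arithmetic.*

**Proof:** Start $RESCALE$ from the path of Lemma 2. By Lemmas 2 and 3, the total time is $O(mn/\varepsilon+m\lg n)=O(mn/\varepsilon)$. □

Lemma 2 matters only when the costs are exponentially large. If every edge cost is at most $2^n$, then every feasible path has $\lg(c(P_0)/OPT)\le n+\lg n$. In that case the loop alone, started from a minimum-delay path, runs in $O(mn/\varepsilon)$ time.

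The direction of rounding is important. Orlin, Punnen and Schulz [10] also take a unit proportional to the cost of the current solution and renew it when that cost halves, and our accuracy calculation follows theirs. They round up and perform local improvements. If we rounded up, every edge would have weight at least 1, and even the coarsest iteration could need $n$ rows. Rounding down gives the last inequality of (1), which makes the early iterations cheap.

### 3.3 Graphs with Cycles

The proof of Lemma 3 uses acyclicity only through Lemma 1. In a general directed graph, the edges of weight zero may form cycles. Row $k$ can then be computed by Dijkstra's algorithm, as in [7, 12]. Give $s$ the label 0, and give every other node $j$ the minimum in Line 4 of Figure 1, taken over edges of positive weight only. Then run Dijkstra's algorithm from these labels on the edges of weight zero, with the delays as lengths.

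Every finite label is the delay of a walk from $s$ of weight at most $k$. Conversely, splitting such a walk after its last edge of positive weight, or at $s$ if there is none, shows that the final label of its endpoint is at most its delay. Delays are positive and weights are nonnegative, so a least-delay walk of weight at most $k$ contains no cycle. The final labels are therefore the values $g_j(k)$, and tracing back yields a path.

With Fibonacci heaps [3], Dijkstra's algorithm takes $O(m+n\lg n)$ time. This bounds the time for one row, and also for one probe in Lemma 2. The same loop thus finds a $(1+\varepsilon)$-approximation in any directed graph in $O((m+n\lg n)\,n/\varepsilon)$ time. For $m=\Omega(n\lg n)$ this recovers the $O(mn/\varepsilon)$ bound of [7]. For sparser graphs with cycles, we do not improve on the bounds of [7, 12].
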